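# Limits of joint estimation and prediction in Markov random fields: A computational gap on the cubic lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov random field is fitted to data and then used to denoise a new observation. When computation is limited, it can pay to fit a deliberately wrong model. We ask whether, on a lattice, some combination of fitted model and inference method always comes close to the Bayes optimum. Assuming one-way functions, the answer is no. At every sufficiently low fixed signal-to-noise ratio there are nearest-neighbor Ising models on the cubic lattice for which the Bayes predictor recovers 99% of the spins, while no polynomial-size predictor recovers more than 51%. The couplings are bounded independently of the lattice size, every spin is observed, and the predictor may depend arbitrarily on the true model. For any $\beta<1/2$, the hard graphs can be chosen so that deleting a fraction $O(r^{-\beta})$ of the edges leaves pieces of size at most $r$. This exponent is sharp. At $\beta=1/2$, which covers planar graphs of bounded degree, an inconsistent estimator based on a convex surrogate is nearly Bayes optimal for every model.

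**Keywords:** Markov random field; Ising model; convex surrogate; prediction error; statistical-computational gap; fault tolerance; graph separators.

## 1 Introduction

Markov random fields on lattices are standard priors for images and volumetric data. Optimal denoising under such a prior requires posterior marginals, and exact computation in lattice models is hard in the worst case [4]. That fact says little about prediction, where the observation is random and only the average error per site matters. Indeed, for bounded couplings, cutting a lattice into boxes approximates the log partition function and the maximum log probability to any fixed accuracy per site.

Wainwright [22] proposed to judge estimation and approximate inference together, by their loss relative to the Bayes predictor. He observed that an inconsistent estimator can offset the errors of a convex variational method, and he bounded the resulting loss. His bound vanishes at the two extremes of the signal-to-noise ratio (SNR). It leaves open whether richer surrogates, or any other efficient method, can make the loss small at a given SNR.

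The closest later result suggests that they can. El Alaoui and Montanari [9] studied estimation on amenable graphs, including $\mathbb Z^d$, with a random fraction of the labels revealed. They proved that local algorithms are asymptotically optimal for almost every value of that fraction. Hu et al. [13] argue that local denoisers fail at phase transitions, but this does not exclude efficient global ones. Cryptographic obstructions are known for fields with hidden variables [5], for learning to sample Ising models [18], and for posterior sampling with diffusion models [11]. Those results do not concern the error per site on a lattice.

### 1.1 Overview

Our main result, Theorem 1, shows that the gap between efficient and Bayes prediction can be essentially maximal on $\mathbb Z^3$, in the observation model of [22]. Theorem 2 is a matching positive result.

The construction exploits a difference of exponents. A cube of $n$ sites can pass about $n^{2/3}$ bits through its boundary, whereas the information in its noisy observation fluctuates by only about $n^{1/2}$ bits. We give each cube in a hierarchy a *key* whose length lies between these two quantities. Together with the observation, this key determines the keys of the subcubes, and eventually almost all spins. Without the key, the spins cannot be predicted. The top key is pseudorandom, so exhaustive search finds it and efficient methods do not. The main difficulty is that the machinery linking the keys must itself consist of spins, each of which is observed and is subject to thermal noise.

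Several ingredients are borrowed. The comparison of exponents is that of Imry and Ma [14]; see [7] for the rigorous theory in three dimensions. Viewing a Gibbs measure as the posterior given noisy parity checks is due to Sourlas [20], and our graphical notation is Forney's [10]. We protect the machinery by combining repetition [21] with secret sharing [15] recursively, as in [1, 3]. Theorem 2 adapts the rounding argument of Aizenman and Wehr [2]. Dario, Harel and Peled [8] made that argument quantitative for bounded interactions on $\mathbb Z^2$ in a Gaussian random field.

Section 2 states the problem and the results. Section 3 develops protected networks, and Section 4 assembles them into an Ising model. Section 5 proves Theorem 1, and Section 6 proves Theorem 2. Section 7 lists open questions. Two geometric arguments are deferred to the appendices.

## 2 Background and problem statement

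### 2.1 Models and predictors

Let $G=(V,E)$ have $N$ vertices, and let $X\in\{0,\dots,m-1\}^V$ have law
$$p(x;\theta^*)\propto\exp\Big\{\sum_{s\in V}\theta^*_s(x_s)+\sum_{(s,t)\in E}\theta^*_{st}(x_s,x_t)\Big\}.$$
Given $X$, independently at each site, draw $Z_s\sim N(\nu_{X_s},\sigma^2_{X_s})$ and observe
$$Y_s=\alpha Z_s+\sqrt{1-\alpha^2}\,W_s,\qquad W_s\sim N(0,1).$$
All $\sigma_j$ are positive. The functions $g_j(y)=\mathbb E[Z_s\mid X_s=j,Y_s=y]$ are affine. We measure a predictor of $Z$ by its increase in mean-squared error, and a predictor of $X$ by its label error:
$$\Delta R(\hat z)=\frac1N\mathbb E\big\|\hat z-\mathbb E[Z\mid Y]\big\|^2,\qquad \operatorname{Err}(\hat x)=\frac1N\sum_s\mathbb P(\hat x_s\ne X_s).$$

For a sequence of models, an *efficient predictor* is a sequence of Boolean circuits of size polynomial in $N$, reading $Y$ to polynomially many bits. The circuits may depend arbitrarily on the models. This covers every scheme that fits a polynomial-size object, using any amount of data and training time, and then predicts in polynomial time.

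A graph is *$(\kappa,\beta)$-divisible* if, for every $r\ge1$, its vertices can be partitioned into blocks of size at most $r$ with at most $\kappa Nr^{-\beta}$ edges between blocks. Cubes in $\mathbb Z^d$ have this property with $\beta=1/d$. Planar graphs of bounded degree have it with $\beta=1/2$ [17].

### 2.2 Main results

**Theorem 1.** *Assume that there is a one-way function secure against polynomial-size circuits. Let $m=2$, $\sigma_0=\sigma_1$ and $\nu_0\ne\nu_1$. Fix $\delta\in(0,1/6)$ and $\beta<1/2$. For every sufficiently small $\alpha>0$, there are constants $J,\kappa$ and a sequence of nearest-neighbor models on cubes in $\mathbb Z^3$, with $N\to\infty$ and $\|\theta^*\|_\infty\le J$, such that:*

*(a) The Bayes predictor has $\operatorname{Err}\le\delta$.*

*(b) For all efficient predictors $\hat x,\hat z$ and all sufficiently large $N$,*
$$\operatorname{Err}(\hat x)\ge\tfrac12-\delta,\qquad \Delta R(\hat z)\ge(\tfrac14-3\delta)(g_1-g_0)^2 .$$

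*(c) The graph of nonzero couplings is $(\kappa,\beta)$-divisible.*

Here $g_1-g_0$ is a nonzero constant. The predictor $(g_0+g_1)/2$, which ignores the model, has $\Delta R\le(g_1-g_0)^2/4$. Thus both bounds in (b) are essentially as large as possible.

For the converse, fix a partition of $V$. The *block surrogate method* estimates the law of $X_A$ in each block $A$ by its empirical distribution. It then predicts $Z_A$ from $Y_A$ by Bayes' rule under that estimate.

**Theorem 2.** *Fix $m$, the mixture components, $\alpha\in(0,1]$ and $\kappa$. There is a constant $C$ such that the following holds for every $(\kappa,1/2)$-divisible graph, every $\theta^*$ and every $r\ge3$. With $n$ training samples and any partition witnessing divisibility at size $r$, the block surrogate method satisfies*
$$\Delta R\le C\big[(\log\log r)^{-1/8}+(m^r/n)^{1/4}\big].$$

**Effect of geometry.** At $\beta=1/2$, any fixed accuracy is attainable with $r$ and $n$ independent of $N$, and hence in linear time given the partition. At every $\beta<1/2$, this fails even in polynomial time.

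**Effect of estimation.** The models of Theorem 1 have bounded degrees and parameters, the setting in which Ising models can be learned efficiently [6]. The obstruction lies in prediction, and no choice of fitted model removes it.

**Effect of SNR.** The hard models are tuned to $\alpha$. This is consistent with the almost-everywhere theorem of [9], and it shows that exceptional noise levels can carry a real computational gap.

### 2.3 Quoted results

All linear algebra below is over $\mathbb F_2$.

**(F1) Pseudorandom generators** [12]. Under the assumption of Theorem 1, there is a polynomial-time map from $j$ bits to $64j$ bits whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits. The same holds for polynomially many independent outputs.

**(F2) Hashing.** If $H$ is a uniformly random Toeplitz matrix and $u\neq0$, then $Hu$ is uniform. The same is true of $H^{\mathsf T}$. Multiplication by $H$ has a circuit of size $n^{1+o(1)}$, where $n$ is the larger dimension [19]. This circuit consists of XOR gates and multiplications by constants, and only the constants depend on $H$.

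We use the leftover hash lemma [12] in the following form. Suppose that $H$ is independent of $(U,V)$, and that $\mathbb P(U\mid V)\le2^{-k-j}$ outside an event of probability $\epsilon$. Then any $k$ fixed coordinates of $HU$ are, jointly with $(H,V)$, within total variation $2\epsilon+2^{-j/2}$ of independent fair bits.

**(F3) Secret sharing with strong multiplication** [23]. There is $c_0>0$ such that, for infinitely many $t$, there are a subspace $\mathcal S_0\subset\mathbb F_2^t$, a coset $\mathcal S_1=\mathcal S_0+s_1$, and a linear functional $\pi$ on $\mathbb F_2^t$ with these properties:

1. The law of any $c_0t$ or fewer coordinates of a uniform element of $\mathcal S_i$ does not depend on $i$.
2. If $x\in\mathcal S_i$ and $y\in\mathcal S_j$, their coordinatewise product satisfies $\pi(x*y)=ij$.
3. In the span $\mathcal Q$ of these products, $\pi$ vanishes on all vectors of weight at most $c_0t$.

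## 3 Construction of protected networks

### 3.1 Networks and their Gibbs measures

A *network* consists of binary variables and nodes. A node $a$ is incident to some variables $x_a$ and has a nonempty set $C_a$ of admissible patterns. Unless stated otherwise, $C_a$ is a linear subspace. Examples are *equality* nodes and even-*parity* nodes. An assignment *violates* $a$ if $x_a\notin C_a$, and it *vanishes on* $a$ if $x_a=0$. A *solution* violates no node.

A *gadget* is a linear network in which every node has degree at most three and every variable meets two nodes, except for the *terminals*, which meet one. We draw nodes as vertices and variables as edges. Subdividing an edge means inserting an equality node. The *code* of a gadget is the set of terminal vectors of its solutions.

An XOR circuit for a linear map $\Phi$ gives a gadget of comparable size with code $\ker\Phi$. One uses parity nodes for gates, equality nodes for fan-out, and unary nodes that force the outputs to zero.

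Fix $\varepsilon>0$. The *planted law* of a network is as follows. The assignment $x$ is uniform. Independently, each node draws a *content* $\xi_a$. With probability $1-\varepsilon$ the content is uniform on $C_a$. Otherwise the node *errs*, and the content is uniform on all patterns. The node then issues the *report* $d_a=x_a+\xi_a$. If $\psi_a$ is the mass function of $\xi_a$, then
$$\mathbb P(x\mid d)\propto\prod_a\psi_a(x_a+d_a),\qquad \varepsilon/8\le\psi_a\le1. \tag{1}$$
Our Ising model will be (1) for one fixed value of $d$.

A factor of degree three can be made pairwise on the lattice. Put its variables at the unit vectors $e_1,e_2,e_3$, and put auxiliary spins at $0$ and at the three points $e_i+e_j$. Summing out the spin at $0$ can produce the potential $\log(1+e^{\theta(x_1+x_2+x_3-5/2)})$. Its cubic coefficient takes every nonnegative value as $\theta$ varies, and complementing a variable reverses the sign. In the same way, the other auxiliary spins adjust the quadratic coefficients arbitrarily. Fields adjust the linear ones.

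We apply this representation to $\psi_a$, with arguments $x_a+d_a$. Under the planted law, the auxiliary spins of $a$ then depend only on $\xi_a$. For fixed $\varepsilon$, only finitely many parameter values arise.

### 3.2 Recursive encoding

*Layering* a gadget replaces each variable $v$ by five variables $v^1,\dots,v^5$, and each node $a$ by five layers. Layer $i$ contains a copy of $a$ on new variables $w^i_{a,v}$, one for each $v$ incident to $a$. For each such $v$, it also contains a *junction* node on
$$v^i,\qquad w^i_{a,v},\qquad y^{ij}_{a,v}=y^{ji}_{a,v}\quad(j\ne i).$$
For a terminal $v$, one further junction joins $v^1,\dots,v^5$ to $v$, which remains the terminal.

A *round* of encoding has four steps. Layer with parity junctions, then layer with equality junctions. Next replace each node of degree greater than three by a tree of nodes of its type. Finally subdivide each edge at most an absolute constant number of times, assigning the inserted nodes to an end of the edge.

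The nodes descending from $a$ form its *cluster*. The nodes descending from the two extra junctions of a terminal form its *adapter*. Clusters and adapters have at most $C_*$ nodes, where $C_*$ is an absolute constant.

**Lemma 1.** *Let $E$ be a set of nodes after one round. Call an original node bad if its cluster contains at least three nodes of $E$. Call a terminal bad if its adapter meets $E$.*

*(a) Every original solution that vanishes on the bad nodes and bad terminals lifts to a solution that vanishes on $E$ and has the same terminal values.*

*(b) For every assignment violating only nodes of $E$, there is an original assignment that violates only bad nodes and agrees with it on all terminals that are not bad.*

*Proof.* A tree or subdivided edge can be contracted back to the node that it came from, which is placed in $E$ if any of its parts was. It therefore suffices to treat the two layerings.

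(a) Mark each node of the parity layering that has a descendant in $E$. A node that is not bad has at most two marked layers. For each such node $a$, choose an unmarked layer $i$. For each variable $v$ with value $1$, choose a layer $j$ that is unmarked at every original node incident to $v$. Set $v^j=w^i_{a,v}=1$, and set $y^{ij}_{a,v}=1$ if $i\ne j$. Set all other new variables to zero. This is a solution that vanishes on the marked nodes. Repeating it in all five equality layers gives the required lift.

(b) Undo the equality layering by taking the majority of the five copies of each variable. If at most two layers of a node contain violations, then the other three agree through the variables $y^{ij}$ and carry an admissible pattern. The majority therefore satisfies that node. Next undo the parity layering by summing the five copies. If no layer of a node contains a violation, the $y^{ij}$ cancel and the sums are admissible by linearity. Both steps preserve any terminal whose adapter avoids $E$. ∎

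Now apply $k$ rounds to a gadget $\Gamma$ whose terminals are divided into *groups*, and let $E$ be a set of final nodes. Call the nodes of $E$ *weak*. Going back through the rounds, call a node weak if its cluster contains at least two weak nodes. A terminal is *lost* if one of its $k$ adapters contains a weak node.

Fix $\omega>0$. We call $E$ *benign* if no node of $\Gamma$ is weak and at most a fraction $\omega$ of each group is lost. Subsets of benign sets are benign.

**Lemma 2.** *(a) If $E$ is benign, every codeword of $\Gamma$ that vanishes on the lost terminals extends to a solution vanishing on $E$.*

*(b) Suppose that $E,E'$ are benign and that an assignment violates only nodes of $E\cup E'$. Then its terminal vector differs from a codeword only at terminals lost under $E$ or $E'$.*

*(c) Suppose that nodes belong to $E$ independently with probability at most $p$, and that $q=C_*^2p\le1/2$. Then*
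$$\mathbb P(E\text{ is not benign})\le|\Gamma|\,q^{2^k}+\sum_{\text{groups }I}(2q^\omega)^{|I|}.$$

*Proof.* Part (a) follows by iterating Lemma 1(a). Part (b) follows by iterating Lemma 1(b), because among three nodes that are weak for $E$ or for $E'$, two are weak for the same set.

For (c), let $p_j$ bound the probability that a node $j$ rounds from the end is weak. Clusters are disjoint, so we may take $p_{j+1}=(C_*p_j)^2$, which gives $C_*^2p_j\le q^{2^j}$. Terminals are lost independently, each with probability at most $\sum_jC_*p_j\le q$. A union bound completes the proof. ∎

Parts (a) and (b) remain true after further subdivision, if each inserted node is regarded as part of an end node.

### 3.3 Drawings in the lattice

A *drawing* maps the vertices of a graph to $\mathbb Z^3$. Its *load* is the largest number of vertices at one site. Its *dilation* is the largest distance between adjacent vertices. The following routing facts, of a kind that goes back to [16], are proved in Appendix A.

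**Lemma 3.** *Consider graphs of maximum degree three.*

*(a) Suppose that the vertices are placed in a cube, with at most two on each vertical line. Then the edges can be routed as paths in the cube with load at most an absolute constant. Each path has length at most four times the side of the cube.*

*(b) For every $\lambda$ there is $R$ with the following property. Given a drawing with load and dilation at most $\lambda$, replace each site by a cell of side $R$. Then some subdivision of the graph is a subgraph of the refined lattice. Path lengths and displacements are bounded in terms of $\lambda$, and vertices of degree one stay in their own cells.*

## 4 The hard model

After an affine change of variable, the observation in Theorem 1 is
$$Y_s=\mu(-1)^{X_s}+N(0,1),$$
where $\mu\to0$ as $\alpha\to0$. We set $\varepsilon=\mu^3$. It suffices to prove the two bounds on label error with $O(\delta)$ in place of $\delta$.

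Fix $0<\eta\le\min\{1/50,(1/2-\beta)/3\}$. We then choose, in this order, a large $M=L^3$, a small $\omega$, and a small $\alpha$. Finally, $t$ tends to infinity along the sequence in (F3), and $K=\lfloor\sqrt t\rfloor$. The key lengths are
$$b_k=\lceil M^{(1/2+\eta)k}\rceil,\qquad 0\le k\le K.$$

### 4.1 A hierarchy of keys

A *unit* of level $0$ is a tree of variables joined by binary equality nodes. We call this tree a *body*. Its root is a *data bit*, and is also the key of the unit.

A unit of level $k\ge1$ consists of $M$ units of level $k-1$ and one gadget. Write $\bar U$ for the concatenated keys of the children, and $U\in\mathbb F_2^{b_k}$ for the new key. The gadget has terminals $(\bar U,U)$, with one group for each key. It is built from the map
$$\Phi(\bar U,U)=(H_1\bar U,\;H_2\bar U+U). \tag{2}$$
Here $H_2$ consists of the first $b_k$ rows of a Toeplitz matrix, and $H_1$ consists of the next $\ell\le Mb_{k-1}$ rows. We write $H=(H_1,H_2)$. Both $\ell$ and $H$ will be chosen separately for each unit.

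We wire the circuit of (F2) for the largest possible number of rows, and leave unused outputs unconstrained. Thus $\ell$ and $H$ affect only the sets $C_a$, and the layout can be fixed before they are chosen. The gadget has $O(M^{(1/2+2\eta)k})$ nodes.

### 4.2 The top gadget

Let $U$ be the key of level $K$, and let $b=b_K$. By (F1), we can concatenate generators with seeds of length about $b^c$, for a small constant $c>0$. This gives a pseudorandom string $\mathsf G(\zeta)\in\mathbb F_2^b$ with at most $b/32$ seed bits and circuit size $O(b^{1+\eta})$.

Choose also a $b\times\lfloor b/32\rfloor$ Toeplitz matrix in which every set of at most $3\omega b$ rows is linearly independent. For small $\omega$, one exists by (F2) and a union bound. The vectors $\rho$ in its image are called *masks*.

Consider a circuit of XOR gates, AND gates and constants that computes $\mathsf G(\zeta)+\rho$ from its input bits, which we call *coins*. The top gadget has the following groups of terminals:

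- the key $U$;
- for each coin, $t$ free terminals;
- for each AND gate $g$, three groups of $t$ terminals.

The terminals of $g$ are attached in triples to $t$ *product nodes*, whose admissible patterns are $(x,y,xy)$. These are the only nonlinear nodes, and they are never encoded. Their contents form three vectors $\xi^1_g,\xi^2_g,\xi^3_g\in\mathbb F_2^t$. Terminals and contents differ by known reports, so we write linear maps in terms of the contents.

Give each wire of the circuit a linear *nominal value*. A coin receives the sum of its free terminals, and the output of $g$ receives $\pi(\xi_g^3)$. Values propagate through XOR gates, with constants dropped. The top gadget is built from the map $\Phi$ with the following components:

1. $\xi_g^i+(\text{nominal value of input }i\text{ of }g)\,s_1$ modulo $\mathcal S_0$, for each $g$ and $i=1,2$;
2. $\xi_g^3$ modulo $\mathcal Q$, for each $g$;
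3. $U$ plus the vector of nominal outputs.

It has $O(M^{(1/2+2\eta)K})$ nodes, and we regard it as a gadget of level $K$.

### 4.3 Layout

Give the data bits the sites of a cube of side $L^K$, so that units of level $k$ occupy subcubes of side $L^k$. *Resolution $k$* means that lengths are divided by $R^k$. Here $R$ is the absolute constant that Lemma 3(b) supplies in the procedure below, and we take $L$ to be a multiple of $R^2$.

Start at resolution $K$, and draw the two gadgets of level $K$ and the product nodes by Lemma 3(a). To pass from resolution $k$ to resolution $k-1$, proceed as follows.

1. Apply one round of encoding to every gadget drawn so far, leaving the new nodes at the sites of the old ones. Load and dilation are bounded by an absolute constant.
2. Redraw the union with load one by Lemma 3(b). This supplies the subdivision step of the round.
3. Add the gadgets of level $k-1$ by Lemma 3(a).

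Whenever a gadget is added, its new vertices go on distinct vertical lines, with each input terminal in the cube of its child. Its output terminals already lie on distinct vertical lines. At resolution $k$, the cube of a child meets $(L/R)^{2k}/L^2$ vertical lines. Since $1/2+2\eta<2/3$, there is enough room when $M$ is large and $k$ exceeds a constant $k_0$.

We omit step 3 for levels $k\le k_0$. These gadgets have bounded size, so we encode them $k$ times and put each at one site of its cube at the end. One more application of Lemma 3(b) gives a subgraph of the lattice. Every gadget of level $k$ has now been encoded $k$ times.

Finally, dilate the lattice by the largest integer $\Delta$ for which the cell of a data bit has at most $\delta^2/\mu^2$ sites. Thus $\Delta\asymp\mu^{-2/3}$. Along each path, sites become variables and bonds become equality nodes. At each node of degree three, reroute the paths locally and insert the auxiliary spins of Section 3.1.

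For large $M$, each node or terminal of a routed gadget of level $k$ gives rise to $O(\Delta C_*^k)=O(\Delta M^{\eta k})$ spins. The whole gadget therefore has
$$O\big(\Delta M^{(5/6+3\eta)k}\big) \tag{3}$$
spins. In each data cell the paths occupy $O(\Delta)$ sites, all close to a bounded number of lines. The body is a tree that is attached to the data bit and covers all but $O(\Delta)$ sites of the cell.

The drawing extends beyond the original cube by a vanishing fraction of its side. We enlarge the cube accordingly and put independent fair spins at unused sites. For small $\alpha$ and large $K$:

- the bodies have nearly equal sizes, between $\delta^2/(2\mu^2)$ and $\delta^2/\mu^2$;
- they contain all but a fraction $\delta$ of the $N\asymp M^K$ sites;
- a unit of level $k$ contains at most $M^k/\mu^2$ spins.

For every $d$, formula (1) now defines a nearest-neighbor Ising model whose parameters are bounded independently of $K$. Appendix B verifies Theorem 1(c).

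## 5 Analysis

We work under the planted law, and fix $d$ only at the end. Entropies and logarithms in this section are in base two.

### 5.1 What a gadget reveals

The laws $N(\pm\mu,1)$ are within total variation $\mu$. We may therefore generate $Y$ by *exposing* each spin independently with probability at most $\mu$, and drawing the observation of every unexposed spin from one fixed law. Assign each spin to one node that it belongs to, with data bits assigned to their bodies. A node is exposed if one of its spins is.

An encoded node has $O(\Delta)$ parts. It errs or is exposed with probability $O(\Delta\mu)=O(\mu^{1/3})$, independently of the other nodes. Let $\epsilon_k'$ bound the probability that the erring and exposed nodes of a gadget (2) of level $k$ do not form a benign set. By Lemma 2(c), $\sum_k\epsilon'_k\to0$ as $\alpha\to0$. For the top gadget the corresponding probability is $o(1)$ as $K\to\infty$, since $t\ge K^2$.

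Write $e=(\xi_a\bmod C_a)_a$ for the *error pattern* of a gadget, and $x$ for its assignment. The map $\Phi$ acts on the terminal coordinates of $x$.

**Lemma 4.** *(a) The reports determine a vector $\hat\Phi$ such that $\hat\Phi+\Phi x$ depends only on $e$. If the support of $e$ is benign, then $\hat\Phi=\Phi(x+f)$, where $f$ depends only on $e$ and is nonzero on at most a fraction $2\omega$ of each group.*

*(b) Condition on $e$ and on a benign exposed set with lost terminals $T$. The law of the gadget's reports and observations, given its terminals, depends only on $\Phi x$ and $x_T$.*

*Proof.* (a) Put $\partial x=(x_a\bmod C_a)_a$. The reports determine $\partial x+e$. In each coset of the image of $\partial$, fix a representative, with benign support whenever possible. The representative $\hat e$ of the observed coset is a function of $e$. Solve $\partial\hat x=(\partial x+e)+\hat e$, and set $\hat\Phi=\Phi\hat x$.

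The equation $\partial(x+\hat x)=e+\hat e$ determines $x+\hat x$ up to a solution of the gadget, so it determines $\Phi(x+\hat x)$. If $e$ has benign support, then so does $\hat e$, and Lemma 2(b) provides $f$.

(b) By Lemma 2(a), two terminal vectors with the same $(\Phi x,x_T)$ differ by the terminal vector of a solution that vanishes on the exposed nodes. Add this solution to both the assignment and the contents. This preserves their laws. It also leaves unchanged $e$, all reports, and the variables and contents of the exposed nodes. ∎

### 5.2 Concentration of information

Let $O$ denote all reports and observations of a unit, and let $\bar O$ denote those of its children.

**Lemma 5.** *For a unit of level $k$, the variance of $-\log\mathbb P(\bar U\mid\bar O)$ is at most $CM^k$, with $C$ absolute.*

*Proof.* Write a competing assignment as $x+v$. By Bayes' rule,
$$-\log\mathbb P(\bar U\mid\bar O)=\log\sum_vF(v)-\log\sum_{v:\,v_{\bar U}=0}F(v),$$
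where
$$F(v)=\prod_s\exp\{-2\mu(-1)^{x_s}Y_sv_s\}\prod_a(\psi_a\varphi_a)(v_a+\xi_a).$$
Here $s$ ranges over variables, and $\varphi_a$ is the likelihood of the observations at the auxiliary spins of $a$. The factors are independent random functions. Resampling one changes the quantity of interest by at most the oscillation of the logarithm of the ratio of the new factor to the old.

For a spin factor or for $\varphi_a$, this oscillation has second moment $O(\mu^2)$. Since $C_a$ is linear, the function $\psi_a(\cdot+\xi_a)$ changes only if the old or the new content is an error. Its contribution is $O(\varepsilon\log^2(1/\varepsilon))=O(\mu^2)$. There are $O(M^k/\mu^2)$ factors, so the Efron–Stein inequality gives the claim. ∎

### 5.3 Choice of the hash matrices

To each unit with key length $b$ we attach a set $\mathcal G\subset\mathbb F_2^b$ of perturbations and a random set $T$ of key coordinates.

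- Below level $K$, $\mathcal G$ is the Hamming ball of radius $2\omega b$. The set $T$ consists of the key terminals lost under the exposed set of the parent gadget.
- At level $K$, $\mathcal G$ consists of all vectors within distance $2\omega b$ of some $\mathsf G(\zeta)+\rho$. The set $T$ consists of the key terminals that are lost under the exposed set of the top gadget or lie in the support of its vector $f$.

We replace $T$ by $\emptyset$ if it is undefined or has more than $3\omega b$ elements. For small $\omega$ we have $|\mathcal G|\le2^{b/8}$. The set $T$ is independent of the unit, and its law does not depend on any hash matrix. At level $0$, $\mathcal G=\{0\}$ and $T=\emptyset$.

Let $\chi$ be the data bit at a uniformly chosen, known position in the unit. The *loss* of the unit is the sum of two terms:

1. the least probability, over all decoders, that there is some $g\in\mathcal G$ for which the decoder fails to recover $\chi$ from $(O,U+g)$;
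2. the largest advantage over $1/2$ in guessing $\chi$ from $(O,T,U_T)$.

**Proposition 1.** *The matrices can be chosen so that the unit of level $K$ has loss at most $2\delta$ and every value of its key occurs in a solution.*

*Proof.* We maintain the assertion about solutions at every level, together with
$$\gamma b_k\le \mathsf H(U\mid O)\le(1-\gamma)b_k, \tag{4}$$
where $\mathsf H$ denotes entropy and $\gamma\in(0,1/10]$ depends only on $\delta$.

At level $0$, the body contains an error with probability $O(\mu)$. Without errors, $O$ amounts to a Gaussian observation of the root with squared signal amplitude in $[\delta^2/2,\delta^2]$. Hence (4) holds for a suitable $\gamma$, and the loss is at most $\delta$.

Suppose that the children of a unit of level $k$ have been fixed. Put
$$b=b_k,\qquad B=Mb_{k-1},\qquad h=\mathsf H(\bar U\mid\bar O),\qquad \ell=\lceil h-b/2\rceil .$$
The children are independent, so (4) gives $\gamma B\le h\le(1-\gamma)B$. For large $M$, it follows that $0\le\ell\le B-2b$. Since $B\le Mb$, we can choose $\omega$, uniformly in $k$, so that $4\omega(B+b)+2\le b/20$ and the Hamming ball of relative radius $4\omega$ in $\mathbb F_2^{B+b}$ has at most $2^{b/20}$ points.

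Draw $H$ at random. By (F2), it is surjective except with probability $2^{-b}$. If it is surjective, every key value occurs in a solution.

Set $\epsilon_k=\epsilon_k'+M^k/b^2+2^{-b/20}$. By Lemma 5, outside an event of probability $O(\epsilon_k)$, the erring and exposed nodes are benign and
$$\big|-\log\mathbb P(\bar U\mid\bar O)-h\big|\le b/20. \tag{5}$$
Then $\bar U$ lies in the list $\mathcal L=\{u:\mathbb P(u\mid\bar O)\ge2^{-h-b/20}\}$, which has at most $2^{h+b/20}$ elements.

*Decoding.* Given $O$ and $U+g$, search for $u\in\mathcal L$, $g^*\in\mathcal G$, and $f^*=(f^*_{\rm in},f^*_{\rm out})$ as sparse as in Lemma 4(a), such that
$$\Phi(u+f^*_{\rm in},\;U+g+g^*+f^*_{\rm out})=\hat\Phi .$$
The true values qualify. Every qualifying triple satisfies
$$H(u+\bar U+f_{\rm in}+f^*_{\rm in})=(0,\;g+g^*+f_{\rm out}+f^*_{\rm out}).$$
Take a union bound over $u$, $f+f^*$, $g$ and $g^*$. The probability that such an equation holds with a nonzero argument of $H$ is at most
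$$2^{h+b/20}\cdot2^{b/20}\cdot2^{b/4}\cdot2^{-\ell-b}\le2^{-3b/20}.$$
Otherwise the search returns $u+f^*_{\rm in}=\bar U+f_{\rm in}$, whatever $g$ is. This gives each child's key up to an allowed perturbation, and we apply the child's decoder.

*Upper bound on entropy.* Given $O$ alone, list all $U^*$ such that $\Phi(u+f^*_{\rm in},U^*+f^*_{\rm out})=\hat\Phi$ for some $u$ and $f^*$ as above. Each listed vector arises from a pair $(u,f+f^*)$ with $H_1(u+\bar U+f_{\rm in}+f^*_{\rm in})=0$. The expected number of these pairs is at most
$$2^{b/20}\big(1+2^{h+b/20-\ell}\big)\le2\cdot2^{0.6b}.$$
So, except with probability $O(\epsilon_k)$, the list contains $U$ and has size at most $2^{0.7b}$. By Markov's and Fano's inequalities, $\mathsf H(U\mid O)\le0.9b$ for all but a fraction $O(\epsilon_k)$ of the matrices.

*Secrecy.* Condition on the exposed sets and on $T$. Let $T_{\rm in}$ and $T_{\rm out}$ be the lost input and output terminals of the gadget. Let $I$ be the first $\lfloor b/4\rfloor$ key coordinates, and put $T'=T\cup T_{\rm out}\cup I$. By Lemma 4(b), $O$ is a randomized function of
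$$\bar O,\qquad \bar U_{T_{\rm in}},\qquad H_1\bar U,\qquad H_2\bar U+U,\qquad U_{T_{\rm out}}.$$
The vector $H_2\bar U+U$ is uniform and independent of $H$ and the children. Given this vector, knowing $U_{T'}$ is equivalent to knowing $(H_2\bar U)_{T'}$.

The pair $(\bar U_{T_{\rm in}},\chi)$ has at most $\omega B+1$ bits. Except with probability $2^{-b/20}$, its conditional probability given $\bar O$ is at least $2^{-\omega B-1-b/20}$. Together with (5), this gives
$$\mathbb P(\bar U\mid\bar O,\bar U_{T_{\rm in}},\chi)\le2^{-h+b/10+\omega B+1}$$
outside an event of probability $O(\epsilon_k)$. The string $(H_1\bar U,(H_2\bar U)_{T'})$ has at most $h-b/4+4\omega b+1$ bits. Thus the leftover hash lemma applies with $j\ge b/10$. At a cost of $O(\epsilon_k)$ in total variation, we may replace this string by independent fair bits.

After the replacement, $\chi$ can be guessed no better than from its own child's triple $(O,T,U_T)$. Moreover, $U_{I\setminus T_{\rm out}}$ is uniform given $O$. By Markov's inequality and continuity of conditional entropy, $\mathsf H(U\mid O)\ge b/10$ for all but a fraction $O(\epsilon_k)$ of the matrices.

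*Selection.* The expected loss exceeds the average loss of the children by at most $O(\epsilon_k)$. Surjectivity or (4) fails with probability $O(\epsilon_k)$. Hence some $H$ has both properties and increases the loss by at most $O(\epsilon_k)$. The implied constants are absolute, and $M^k/b_k^2\le M^{-2\eta k}$. For large $M$ and then small $\alpha$, the total increase over all levels is at most $\delta$. ∎

### 5.4 Choice of the reports at the top

We next condition the reports so that the top gadget evaluates the intended circuit.

For each AND gate $g$, take a vector of minimum weight in the coset given by component 2 of $\hat\Phi$. Apply $\pi$ to it, and call the result the *correction* of $g$. Add each correction to the output of its gate, and restore the constants of the circuit. This shifts each nominal wire value by a known bit that depends only on earlier gates. Let $\mathcal E$ be the event that, for every input of every AND gate, component 1 of $\hat\Phi$ equals this shift times $s_1$, modulo $\mathcal S_0$.

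The event $\mathcal E$ depends only on the reports. Conditioning on it therefore leaves (1) unchanged.

**Lemma 6.** *Conditioning on $\mathcal E$ does not change the joint law of the unit of level $K$ and its set $T$. Under this conditioning there is a random variable $\Xi$, conditionally independent of the unit given $U$, which determines $(T,U_T)$ and all reports and observations outside the unit. Outside a $\Xi$-measurable event of probability $o(1)$:*

*(a) The reports determine a vector in $U+\mathcal G$.*

*(b) Given $\Xi$, we have $U=v+\mathsf G(\zeta)+\rho$. Here $v$ is fixed, $\zeta$ is uniform, and $\rho$ is uniform among the masks that produce the known value of $U_T$.*

*Proof.* Condition on the unit, the free terminals, the top error pattern $e$, the exposures, and the set of erring product nodes. By Lemma 4(a), $\hat\Phi$ is then $\Phi$ of the true values plus a fixed vector. Reveal the AND gates in order. At each gate, $\xi^1_g$ and $\xi^2_g$ are fresh uniform vectors, whether or not product nodes err. The event $\mathcal E$ confines each of them to one coset of $\mathcal S_0$ determined by the past.

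Hence the conditional probability of $\mathcal E$ is a constant, which proves the first assertion. It also follows that, given $\mathcal E$, these vectors are drawn successively and uniformly from their cosets.

Let $\bar T$ be the set of top terminals that are lost under the exposed set or lie in the support of $f$. Call a product node *damaged* if it errs, is exposed, or has a terminal in $\bar T$. With probability $1-o(1)$, the support of $e$ and the exposed set are benign, and every AND gate has at most $10\omega t\le c_0t/2$ damaged nodes. We work on this event.

Use a tilde for values shifted by $f$, and define the coins, and hence $\zeta$ and $\rho$, from the shifted free terminals. We claim that the corrected nominal values of the shifted terminals are the true wire values for these coins. Suppose that this holds for the inputs $i,j$ of $g$. Then $\mathcal E$ says that $\tilde\xi_g^1\in\mathcal S_i$ and $\tilde\xi^2_g\in\mathcal S_j$. The vector $\tilde\xi^3_g$ differs from $\tilde\xi^1_g*\tilde\xi^2_g$ only at damaged nodes. This difference and the minimum-weight vector in its coset sum to an element of $\mathcal Q$ of weight at most $c_0t$. By (F3), the corrected output is $ij$, as claimed.

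Component 3 of $\hat\Phi$ therefore determines $\tilde U+\mathsf G(\zeta)+\rho$. This proves (a). Put $v=U+\mathsf G(\zeta)+\rho$.

Let $\Xi$ consist of $e$, the exposures and erring product nodes at the top, the true value of $\Phi$, the terminals in $\bar T$, the contents of the damaged nodes, and all reports and observations outside the unit. The reports of product nodes are independent of their contents. By Lemma 4(b), the remaining reports and observations add no information to the other components of $\Xi$.

Each coin has a free terminal outside $\bar T$. By property 1 of (F3), the contents of the damaged nodes are independent of the coins. Given $e$, these contents determine components 1 and 2 of $\Phi$. Component 3 reveals only $v$, which is independent of the coins because $U$ is uniform. The only remaining information is $U_T=(v+\mathsf G(\zeta)+\rho)_T$. Since $|T|\le3\omega b$, the vector $\rho_T$ is uniform, so conditioning on $U_T$ leaves $\zeta$ uniform. This proves (b). ∎

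### 5.5 Proof of Theorem 1

Call the planted law conditioned on $\mathcal E$ the *real* experiment. By Lemma 6(a), its reports and observations let us run the decoder of Proposition 1, except with probability $o(1)$.

Write $d_0$ for the reports within the unit of level $K$. By Proposition 1, there is a linear map $\Sigma$ that sends each key value to a solution with that key. Adding a solution preserves (1). So, given $d_0$, the key $U$ is uniform, and the assignment of the unit is $x^\circ+\Sigma(U)$ with $x^\circ$ independent of $U$. In particular, $(d_0,x^\circ)$ is independent of $(\Xi,U)$.

In the *ideal* experiment, we keep $(d_0,x^\circ,\Xi)$ and redraw $U$ uniformly subject to its values on $T$. We then regenerate the spins and observations of the unit. The unit and $T$ have their original joint law, and $\Xi$ now tells nothing about the unit beyond $(T,U_T)$. The second term of the loss therefore bounds the advantage of any guess of $\chi$ from the reports and observations.

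By averaging, we can fix reports $d\in\mathcal E$ for which the following four conditional quantities sum to at most $3\delta$:

- the Bayes error for $\chi$ in the real experiment;
- the best advantage for $\chi$ in the ideal experiment;
- the probability of the exceptional event of Lemma 6;
- the probability that the body of $\chi$ contains an error.

This $d$ defines the model. In a body without errors, every spin differs from the data bit by a known function of $d$. Since the bodies contain all but a fraction $\delta$ of the sites, the Bayes label error is $O(\delta)$.

Now consider an efficient predictor of $X$. Evaluating it at a random site of a body gives an efficient guess of $\chi$. Fix $x^\circ$ and a nonexceptional value of $\Xi$ as advice. Given a string $w\in\mathbb F_2^b$, a polynomial-size circuit can do the following:

1. Draw a uniform mask $\rho$ such that $U=v+w+\rho$ has the prescribed values on $T$.
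2. Form $x^\circ+\Sigma(U)$, and draw the auxiliary spins and the observations of the unit, up to negligible error.
3. Take the remaining observations from $\Xi$, and test whether the guess of a random data bit is correct.

If $w=\mathsf G(\zeta)$, this is the real experiment, by Lemma 6(b). If $w$ is uniform, it is the ideal experiment. The seeds have length $N^{\Omega(1)}$. By (F1), the two success probabilities therefore differ by $o(1)$, uniformly in the advice. It follows that $\operatorname{Err}(\hat x)\ge1/2-O(\delta)$. Rescaling $\delta$ gives both claims about label error.

Finally, write an efficient predictor of $Z$ as $\hat z_s=g_0(Y_s)+\tau_s(g_1-g_0)$, and put $\tau^*_s=\mathbb P(X_s=1\mid Y)$. Clipping $\tau_s$ to $[0,1]$ can only decrease $\Delta R$. Averaged over sites, randomized rounding shows that $\mathbb E|\tau_s-X_s|\ge1/2-\delta$, while part (a) gives $\mathbb E|\tau_s^*-X_s|\le2\delta$. Hence
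$$\Delta R\ge(\tfrac12-3\delta)^2(g_1-g_0)^2\ge(\tfrac14-3\delta)(g_1-g_0)^2. \qquad ∎$$

## 6 Performance bounds for block surrogates

The block method fits the framework of [22], with the indicators of block configurations as sufficient statistics. Relax the marginal polytope to a product of simplices, and replace the entropy by the sum of the block entropies. The resulting convex surrogate is $\sum_A\log\sum_{x_A}e^{\theta_A(x_A)}$. Its surrogate likelihood is maximized by the logarithms of the empirical block marginals. The estimator is inconsistent in general, since it discards the couplings between blocks.

Logarithms are now natural, and $C$ depends only on the quantities fixed in Theorem 2.

### 6.1 Role of the boundary

Let $w_j$ be the density of $Y_s$ given $X_s=j$, and let $\partial A$ be the outer vertex boundary of $A$. For $s\in A$, let $p_s^A$ be the conditional density of $Y_s$ given $Y_{A\setminus s}$. Let $q_s^A$ be its conditional density given $(Y_{V\setminus s},X_{V\setminus A})$. By the Markov property, $q_s^A$ depends only on $(Y_{A\setminus s},X_{\partial A})$. Put
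$$\iota_s(A)=\log\frac{q^A_s(Y_s)}{p_s^A(Y_s)},\qquad I_s(A)=\mathbb E\,\iota_s(A)\in[0,\log m].$$

For $s\in A\subset B$, the conditioning increases along the sequence $p_s^A,p_s^B,q_s^B,q_s^A$. So $\iota_s(A)-\iota_s(B)$ is a sum of two log likelihood ratios whose means are nonnegative and add up to $D=I_s(A)-I_s(B)$. By Pinsker's inequality, its $L^1$ norm is at most $C\sqrt D$.

For each of these densities $p$, the variable $\log(\sum_jw_j/p)(Y_s)$ is nonnegative, and its exponential has mean $m$. All the log ratios therefore have bounded fourth moments. Interpolation gives
$$\|\iota_s(A)\|_2\le C,\qquad \|\iota_s(A)-\iota_s(B)\|_2\le C\big(I_s(A)-I_s(B)\big)^{1/6}. \tag{6}$$

**Lemma 7.** *Suppose that $s\in A_s\subset B$ for each $s\in B$, and let $0<h\le1$. Then*
$$\sum_{s\in B}I_s(A_s)\le\frac{|\partial B|\log m}{h}+Ch|B|+C\sum_{s\in B}\Big[e^{Ch^2|B|}\big(I_s(A_s)-I_s(B)\big)^{1/6}+\big(e^{Ch^2|A_s|}-1\big)^{1/2}\Big].$$

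*Proof.* Let $u$ be the density proportional to $\min_jw_j$, and put $\vartheta_s=u(Y_s)/w_{X_s}(Y_s)-1$. Given $X$, these variables are independent, centered and bounded. For $0\le z\le h$, define
$$\Lambda_S=\prod_{s\in S}(1+z\vartheta_s),\qquad F=\log\frac{p(Y_B\mid X_{\partial B})}{p(Y_B)},\qquad \phi(z)=\mathbb E[\Lambda_BF].$$
Then $\Lambda_S$ is a probability density with respect to $\mathbb P$, and $\mathbb E\Lambda_S^2\le e^{Ch^2|S|}$.

The value $\phi(0)$ is a mutual information with $X_{\partial B}$, so $\phi(0)\le|\partial B|\log m$. Since $\mathbb Ee^{-F}\le1$, the Gibbs variational inequality gives $\phi(h)\ge-\log\mathbb E\Lambda_B^2\ge-Ch^2|B|$.

The difference $F-\iota_s(B)$ does not involve $Y_s$. Hence
$$\phi'(z)=\sum_{s\in B}\mathbb E\big[\Lambda_{B\setminus s}\,\vartheta_s\,\iota_s(B)\big].$$
Replace $\iota_s(B)$ by $\iota_s(A_s)$. By (6) and Cauchy–Schwarz, this costs at most a constant times the first term in the brackets. The factors of $\Lambda$ outside $A_s$ now integrate to one. Replacing the remaining product by $1$ costs a constant times the second term. What is left is
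$$\mathbb E[\vartheta_s\iota_s(A_s)]=\int u(y)\,\mathbb E\log\frac{q_s^{A_s}(y)}{p_s^{A_s}(y)}\,dy-I_s(A_s)\le-I_s(A_s),$$
by Jensen's inequality, because the ratio has mean one. Integrate over $z\in[0,h]$ and divide by $h$. ∎

### 6.2 Proof of Theorem 2

We may assume that $r$ is large. Take $\lambda=c\sqrt{\log\log r}$ and $J'=\lceil e^{C'\lambda^2}\rceil$, where $C'$ is large and $c$ is then small enough that $\lambda^{4J'}\le r$. Put $r_j=r\lambda^{-4(J'-j)}$ for $0\le j\le J'$.

Choose a partition witnessing divisibility at each size $r_j$, using the given one at size $r$. Let $\mathcal P_j$ be the common refinement of those with indices $j,\dots,J'$. The partitions $\mathcal P_j$ are nested, and
$$\sum_{B\in\mathcal P_j}|\partial B|\le4\kappa N/\sqrt{r_j}.$$

Let $\bar I_j$ be the average over $s$ of $I_s(B)$, where $B$ is the block of $\mathcal P_j$ containing $s$. This sequence decreases, so $\bar I_{j-1}-\bar I_j\le(\log m)/J'$ for some $j\ge1$. Apply Lemma 7 to each block of $\mathcal P_j$, with $A_s$ taken from $\mathcal P_{j-1}$ and $h=\lambda/\sqrt{r_j}\le1/\lambda$. Summing over blocks and using Jensen's inequality gives
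$$\bar I_{J'}\le\bar I_{j-1}\le\frac C\lambda+Ce^{C\lambda^2}(J')^{-1/6}+C\big(e^{C/\lambda^2}-1\big)^{1/2}\le\frac C\lambda. \tag{7}$$

It remains to convert (7) into a bound on risk. When forming posteriors at a site, merge labels with identical mixture components. The remaining Gaussian densities $w_j$ are distinct, and hence linearly independent. By Pinsker's inequality, the posteriors of the merged label at $s$ given $Y_{A\setminus s}$ and given $Y_{V\setminus s}$ are within expected $\ell_1$ distance $C\sqrt{I_s(A)}$.

If two joint laws are at $\ell_1$ distance $D$, their conditional laws given an observation are at expected $\ell_1$ distance at most $2D$. Apply this once to include $Y_s$. Apply it again to replace the block law by its empirical version, whose expected $\ell_1$ error is at most $\sqrt{m^r/n}$. On average over sites, the fitted and true posteriors are therefore within expected distance
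$$D_0=C\big(\lambda^{-1/2}+\sqrt{m^r/n}\big).$$
The two predictions differ by at most the distance between the posteriors times $\max_j|g_j(Y_s)|$. This maximum has a bounded fourth moment, so Cauchy–Schwarz gives $\Delta R\le C\sqrt{D_0}$. ∎

## 7 Discussion

Whether a wrong model can make up for limited computation depends on how the graph can be divided. At exponent $1/2$, a simple inconsistent estimator is nearly optimal for all parameters. At every smaller exponent, already within the cubic lattice and with bounded couplings, every efficient method can be almost useless on a model where the Bayes predictor is almost perfect.

Three limitations remain. Theorem 1 requires low SNR, and we do not know whether a gap exists at every noise level for binary spins. Its models are inhomogeneous, and the question is open for translation-invariant interactions. Finally, the block size in Theorem 2 is doubly exponential in a power of the inverse accuracy, so that theorem locates the boundary of tractability without giving a practical guarantee.

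## Appendix A. Proof of Lemma 3

(a) Let the cube have side $n$. Orient each edge, say from $P$ to $P'$. Route it vertically from $P$ to a chosen height, then in the $x$ direction, then in the $y$ direction, and then vertically to $P'$.

Say that two edges conflict if their initial vertices have the same $y$ coordinate or their final vertices have the same $x$ coordinate. Each vertical coordinate plane contains at most $2n$ vertices, so each edge has fewer than $12n$ conflicts. Color the edges greedily with $12n$ colors, and assign twelve colors to each height. Every horizontal line then carries at most twelve segments, and every vertical line at most six.

(b) Subdivide first to remove multiple edges. Color the vertices with $Q=Q(\lambda)$ colors so that vertices within $\ell_\infty$ distance $2\lambda$ have different colors. Put $R=Q+2$. Give color $q$ all lattice points $(x,y,z)$ for which, modulo $R$,
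$$(y,z)\equiv(q,0),\qquad\text{or}\qquad(x,z)\equiv(q,1),\qquad\text{or}\qquad(x,y)\equiv(q,q).$$
These sets are disjoint, and each is connected within any box of cells. In every cell, colors $q$ and $q'$ touch at the adjacent points $(q',q,0)$ and $(q',q,1)$.

Assign to each vertex the points of its color in the cells within distance $\lambda$ of its own. This gives disjoint connected sets of bounded size, which touch whenever the vertices are adjacent. Within each set, join the at most three required contact points by a minimal tree, which is a path or a subdivided three-pointed star. For a vertex of degree one, take a path from its contact point to its own cell. ∎

## Appendix B. Proof of Theorem 1(c)

Constants here may depend on everything except $K$ and $r$. We may assume that $r$ is large and $r<N$. Put $n_k=M^k$. Keep intact all units of the levels for which $n_k/\mu^2\le r$. Every remaining gadget, including the top one, has $n_k\ge r/C$. There are $O(N/n_k)$ gadgets of level $k$.

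If $n_k\ge r^{10}$, delete all edges that meet the gadget. By (3), this costs $O(Nn_k^{-1/6+3\eta})=O(Nn_k^{-1/10})$ edges per level, and $O(N/r)$ in total.

Otherwise, recall that before encoding the gadget consists of $O(n_k^{1/2+2\eta})$ paths, each of length $O(n_k^{1/3})$. Each node or terminal on these paths gives rise to at most $Cn_k^\eta\le Cr^{1/5}$ spins. Delete the edges at the spins that come from the ends of each path, and from every $\lfloor r/(Cn_k^\eta)\rfloor$-th node along it. The remaining components have at most $r$ spins. The cost at level $k$ is
$$O\big(Nn_k^{-1/2+3\eta}+Nn_k^{-1/6+4\eta}/r\big).$$
Summing over levels gives $O(Nr^{-1/2+3\eta})=O(Nr^{-\beta})$. ∎
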